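# A Short Proof of the Dimension Dichotomy for Herding

Claude

*Autonomous unpublished manuscript*

## Abstract

Bach, Lacoste-Julien and Obozinski (2012) identified herding with a conditional gradient algorithm and determined when the interior condition behind its fast rates can hold. For a continuous kernel on a compact space, the condition holds in finite dimension if the target distribution has full support, and it never holds in infinite dimension. Known proofs of the second statement rest on Mercer's theorem, or on the compactness of closed convex hulls and the non-compactness of balls. We give a proof in a few lines that uses none of these results: cover the space by finitely many small sets, and take a function that equals its own mean at their centers. We also derive the equivalence, the rates and the finite-dimensional case, so that the analysis is self-contained.

## 1. Introduction

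Herding (Welling, 2009) is a deterministic way of choosing points of a set $\mathcal X$ whose average features approach a prescribed vector $\mu$. For a feature map $\Phi$ with values in a Hilbert space $\mathcal F$, it iterates

$$
x_{t+1}\in\arg\max_{x\in\mathcal X}\ \langle w_t,\Phi(x)\rangle,
\qquad
w_{t+1}=w_t+\mu-\Phi(x_{t+1}). \tag{1}
$$

Chen et al. (2010) proved that the error after $t$ steps is $O(1/t)$ when $\mu$ lies in the relative interior of the convex hull of the features. Bach et al. (2012) observed that a change of variable turns Eq. (1) into a conditional gradient algorithm, whose line-search version converges linearly under the same condition.

Their main theorem, stated as their Propositions 1 and 2, decides when this condition holds. For a continuous kernel on a compact domain, **it holds if $\mathcal F$ is finite-dimensional and the target distribution has full support, and it fails for every distribution if $\mathcal F$ is infinite-dimensional.** The second half is the substantial one.

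This note contains the following:

- We prove the infinite-dimensional half from one finite subcover, one finite system of linear equations and the Cauchy–Schwarz inequality (Proposition 2). The proof applies to every compact topological space, while the original statement concerns compact subsets of Euclidean space.
- We give a shortened form of the original argument for the finite-dimensional half (Proposition 1).
- We recall the equivalence, which is already a one-line identity, and derive from a single inequality the three rates that Bach et al. (2012) quote from the literature.

The simplification we claim is the first item. The two propositions need only the definitions of Section 2.

## 2. Mean estimation and the interior condition

Let $\mathcal F$ be a real reproducing kernel Hilbert space of functions on $\mathcal X$, so that $f(x)=\langle f,\Phi(x)\rangle$ and $k(x,y)=\langle\Phi(x),\Phi(y)\rangle$. We assume that $\Phi$ is bounded and leave aside the trivial case where it is constant. The *marginal polytope* $\mathcal M$ is the convex hull of $\Phi(\mathcal X)$, and $R>0$ denotes its diameter. If $k$ is continuous, then so are $\Phi$ and all $f\in\mathcal F$, because
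$$
\|\Phi(x)-\Phi(y)\|^2=k(x,x)-2k(x,y)+k(y,y).
$$

**Mean element.** Let $p$ be a probability distribution on $\mathcal X$ for which the functions of $\mathcal F$ are measurable. When $\mathcal X$ has a topology, $p$ is a Borel measure. Its mean element $\mu\in\mathcal F$ is defined by $\langle f,\mu\rangle=\mathbb E_p f$ for all $f\in\mathcal F$. For a unit vector $f$ we have $\langle f,\Phi(x)-\mu\rangle=\mathbb E_{y\sim p}[f(x)-f(y)]\le R$. Hence $\|\Phi(x)-\mu\|\le R$ for all $x$.

**Directions of the marginal polytope.** Let $\widetilde{\mathcal F}$ be the closed span of the differences $\Phi(x)-\Phi(y)$. A function of $\mathcal F$ is orthogonal to all these differences exactly when it is constant. Thus $\widetilde{\mathcal F}$ is the orthogonal complement of the constant functions that belong to $\mathcal F$. In particular, it has codimension at most one, it contains no nonzero constant, and it contains every $\Phi(x)-\mu$.

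**Interior condition.** Define
$$
\Omega(f)=\sup_{x\in\mathcal X}\ \langle f,\Phi(x)-\mu\rangle=\sup f-\mathbb E_p f\ \ge\ 0 .
$$
The interior condition with radius $d$ is
$$
\forall f\in\widetilde{\mathcal F},\qquad \Omega(f)\ge d\,\|f\|. \tag{2}
$$
This is Eq. (5) of Bach et al. (2012), in terms of which both of their propositions are stated. It says that $\mathcal M$ extends at least a distance $d$ beyond $\mu$ along each of its directions. It always holds for $d=0$, and it holds for $d>0$ if $\mathcal M$ contains a relative ball of radius $d$ around $\mu$.

As a supremum of $R$-Lipschitz functions, $\Omega$ is $R$-Lipschitz. It therefore makes no difference in Eq. (2) whether or not we close the span defining $\widetilde{\mathcal F}$.

## 3. Related work

### 3.1 Balls in the marginal polytope

Bach et al. (2012) treat the infinite-dimensional case by projecting the kernel and applying Mercer's theorem, which provides an orthonormal sequence $(f_j)$ in $\mathcal F$. Under Eq. (2), a finite cover and the pigeonhole principle give a point $x$ at which infinitely many $|f_j(x)|$ are at least $d/2$. This contradicts the convergence of $\sum_j f_j(x)^2$. We keep their finite cover and discard the other steps.

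The shortest earlier explanation we know is that compact sets in infinite dimension contain no balls, which is how Grünewälder (2026) describes the obstruction. Written out for Eq. (2), it relies on three theorems:

- the separation theorem, to pass from Eq. (2) to a ball inside the closure of $\mathcal M$;
- the theorem of Mazur (1930) that the closed convex hull of a compact subset of a Banach space is compact;
- the theorem of Riesz (1918) that balls in an infinite-dimensional normed space are not compact.

The first two may be replaced by the Arzelà–Ascoli theorem, applied to the unit ball of $\widetilde{\mathcal F}$. We compare these routes with ours in Section 4.3. In finite dimension, Grünewälder (2026) also gives quantitative lower bounds on $d$, which we do not pursue.

### 3.2 Quadrature and interpolation

The device we use is classical. Functions chosen to vanish at finitely many nodes are the usual tool for lower bounds in quadrature (see, e.g., Novak, 1988). The fact that such a function is small near the nodes, relative to its norm, is the simplest power-function estimate of kernel interpolation (see, e.g., Wendland, 2005). Choosing a unit vector orthogonal to a finite set is also the Hilbert space case of Riesz's lemma. Our observation is that a single use of this device refutes Eq. (2).

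### 3.3 Frank–Wolfe algorithms

The conditional gradient algorithm is due to Frank and Wolfe (1956). Up to constants, the rates in Section 4.1 are known: see Dunn (1980) and Bach et al. (2012) for the general rate, Chen et al. (2010) for the fast rate of herding, and Beck and Teboulle (2004) for the linear rate. Our derivation is the usual expansion of a squared norm.

## 4. Herding and conditional gradient

Consider the minimization of $\frac12\|g-\mu\|^2$ over $\mathcal M$. The gradient at $g$ is $g-\mu$, and a linear function that attains its minimum on $\mathcal M$ attains it at a feature vector. The conditional gradient iteration with step sizes $\rho_t\in[0,1]$ may thus be written
$$
x_{t+1}\in\arg\min_{x\in\mathcal X}\ \langle g_t-\mu,\Phi(x)\rangle,
\qquad
g_{t+1}=(1-\rho_t)\,g_t+\rho_t\,\Phi(x_{t+1}). \tag{3}
$$
As in Eq. (1), the optimum is assumed to be attained. This is automatic for a continuous kernel on a compact space.

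Take $\rho_t=1/(t+1)$ and, following Bach et al. (2012), put $w_t=t(\mu-g_t)$ for $t\ge1$. The rules for choosing $x_{t+1}$ in Eqs. (1) and (3) then coincide. The update in Eq. (3) reads $(t+1)g_{t+1}=tg_t+\Phi(x_{t+1})$, and subtracting both sides from $(t+1)\mu$ gives the update in Eq. (1). These steps are reversible, so the two algorithms are equivalent. When $w_0=0$, we get $g_t=\frac1t\sum_{u=1}^t\Phi(x_u)$.

### 4.1 Convergence rates

Let $g_1\in\mathcal M$, write $\varepsilon_t=\|g_t-\mu\|$, and suppose that Eq. (2) holds for some $d\ge0$. We consider two rules: $\rho_t=1/(t+1)$, and exact line search over $[0,1]$. For all $t\ge1$,

$$
\varepsilon_t^2\le R^2/t \qquad\text{for both rules,} \tag{4}
$$
$$
\varepsilon_t\le R^2/(2dt) \qquad\text{for both rules, if } d>0, \tag{5}
$$
$$
\varepsilon_t^2\le R^2\,(1-d^2/R^2)^{t-1} \qquad\text{for line search.} \tag{6}
$$

**Proof.** We have $\varepsilon_1\le R$. We also have $2d\le R$, since $2d\le\Omega(f)+\Omega(-f)=\sup f-\inf f\le R$ for any unit $f\in\widetilde{\mathcal F}$.

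Put $e=g_t-\mu\in\widetilde{\mathcal F}$ and $z=\Phi(x_{t+1})-\mu$. By the choice of $x_{t+1}$, we have $\langle e,z\rangle=-\Omega(-e)\le-d\varepsilon_t$. For $s\ge0$, the step size $s/(1+s)$ leads to the error vector $(e+sz)/(1+s)$, and so
$$
(1+s)^2\,\varepsilon_{t+1}^2\le\varepsilon_t^2-2sd\,\varepsilon_t+s^2R^2. \tag{7}
$$
This holds with $s=1/t$ for the first rule, and with every $s\ge0$ for line search.

Taking $s=d\varepsilon_t/R^2$ gives $\varepsilon_{t+1}^2\le(1-d^2/R^2)\,\varepsilon_t^2$, hence Eq. (6).

Taking $s=1/t$ and writing $a_t=t\varepsilon_t$ gives $a_{t+1}^2\le q(a_t)$, where $q(a)=a^2-2da+R^2$. In particular $a_{t+1}^2\le a_t^2+R^2$, hence Eq. (4).

If $d>0$, let $B=R^2/(2d)\ge R$. The function $q$ is convex, with $q(0)\le B^2=q(B)$, so $q\le B^2$ on $[0,B]$. By induction $a_t\le B$, which is Eq. (5). ∎

These estimates imply the bounds $4R^2/t$, $2R^4/(d^2t^2)$ and $R^2\exp(-d^2t/R^2)$ on $\frac12\varepsilon_t^2$ stated by Bach et al. (2012). For the last one, note that $\exp(d^2/R^2)\le\exp(1/4)<2$.

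### 4.2 Finite and infinite dimensions

We now prove the main theorem, which tells us when $d$ can be taken positive.

**Proposition 1.** *Let $k$ be a continuous kernel on a compact topological space $\mathcal X$. If $\mathcal F$ is finite-dimensional and $p$ has full support, then Eq. (2) holds for some $d>0$.*

**Proof.** A unit vector $f\in\widetilde{\mathcal F}$ is a continuous non-constant function. The nonnegative function $\sup f-f$ is therefore positive on a nonempty open set, and $\Omega(f)=\mathbb E_p[\sup f-f]>0$. Take for $d$ the minimum of the continuous function $\Omega$ over the compact unit sphere of $\widetilde{\mathcal F}$. Eq. (2) follows by positive homogeneity. ∎

**Proposition 2.** *Let $k$ be a continuous kernel on a compact topological space $\mathcal X$. If $\mathcal F$ is infinite-dimensional, then Eq. (2) fails for every $p$ and every $d>0$.*

**Proof.** The open sets $U_y=\{x:\|\Phi(x)-\Phi(y)\|<d/2\}$ cover $\mathcal X$, so finitely many of them do, say $U_{y_1},\dots,U_{y_n}$. The space $\widetilde{\mathcal F}$ has codimension at most one, so it is infinite-dimensional and contains a unit vector $f$ orthogonal to the $n$ vectors $\Phi(y_i)-\mu$. Every $x$ lies in some $U_{y_i}$, and then
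$$
\langle f,\Phi(x)-\mu\rangle=\langle f,\Phi(x)-\Phi(y_i)\rangle\le\|\Phi(x)-\Phi(y_i)\|<d/2 .
$$
Thus $\Omega(f)\le d/2<d\,\|f\|$. ∎

### 4.3 Comparison and scope

**Comparison with earlier proofs.** Each argument in Section 3.1 contains a finite cover like ours. It is explicit in Bach et al. (2012), and it is the opening step of the standard proofs of the Mazur and Arzelà–Ascoli theorems. The arguments differ in what else they require.

| Proof | Needed besides the finite cover |
|---|---|
| Bach et al. (2012) | A projected kernel, Mercer's theorem, an infinite orthonormal sequence, the pigeonhole principle, summability |
| Compact convex hull | Separation, a second finite cover (of the convex hull of the centers), an infinite separated sequence in a ball |
| Arzelà–Ascoli | A second finite cover (of the possible values at the centers), an infinite separated sequence in a ball |
| Proposition 2 | One nonzero solution of $n$ homogeneous linear equations |

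The earlier proofs reach a contradiction by examining infinitely many directions. Ours exhibits one direction in which Eq. (2) fails. It uses neither convexity nor a passage to the limit.

**Role of the assumptions.** The proof of Proposition 2 uses the topology only to cover $\Phi(\mathcal X)$ by finitely many small balls. It therefore applies whenever $\Phi(\mathcal X)$ is totally bounded.

Boundedness alone is not enough. Let $\mathcal X$ be the closed unit ball of $\ell^2$, let $k(x,y)=\langle x,y\rangle$, and let $p$ be symmetric about the origin. Then $\mu=0$ and $\Omega(f)=\|f\|$, so Eq. (2) holds with $d=1$. In the norm topology, $k$ is continuous but $\mathcal X$ is not compact. In the weak topology, $\mathcal X$ is compact but $k$ is only separately continuous. Hence neither compactness nor joint continuity can be dropped from Proposition 2.

## 5. Conclusion

The interior condition fails in infinite dimension for an elementary reason. On a compact space, finitely many values determine a unit-norm function to any given accuracy, and an infinite-dimensional space contains a unit direction for which all these values equal the mean.

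The theorem concerns a sufficient condition for fast convergence and does not determine the actual rate of herding in infinite dimension. That rate can be $O(1/t)$, as in the Sobolev example analyzed by Wirth et al. (2023), and it can be slower, as in the example of Grünewälder (2026).
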